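# A short convergence proof for the non-convex bundle method with inexact subgradients and function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll showed that the proximity control bundle method with down-shifted tangents and inexact subgradients accumulates only at approximate critical points, if the objective is locally Lipschitz and $\varepsilon'$-convex and its initial level set is bounded. We give a short proof with the same error bound. It rests on one observation: near a point which is not approximately critical, all working models decrease along one fixed direction. The same proof covers inexact function values, provided Noll's axiom on their errors holds uniformly over the serious iterates, which is how his proof uses it. An example shows that the conclusion can fail without this uniformity.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$. Our subject is the program

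$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

when subgradients are known only up to an error $\varepsilon$ and function values may be inexact too. Noll [15] treats (1) by a bundle method with two test parameters $0<\gamma<\tilde\gamma<1$. Assuming a bounded level set and $\varepsilon'$-convexity of $f$, he shows that every accumulation point $\bar x$ of the serious iterates satisfies

$$\operatorname{dist}(0,\partial f(\bar x))\le \varepsilon+\frac{\varepsilon+\varepsilon'+\varepsilon''}{\tilde\gamma-\gamma}. \tag{2}$$

Here $\varepsilon''=0$ for exact values [15, Theorem 1]. For inexact values, $\varepsilon''$ is the constant in an axiom on their errors [15, Theorem 2]. We reprove both theorems for the same algorithm, including aggregation, recycling and indefinite second-order terms. The axiom has to be read uniformly over the serious iterates, as Section 7 explains.

Down-shifted tangents appear in Schramm and Zowe [18], and the convergence theory with proximity control goes back to [14, 16]. Later work treats constraints and upper $C^1$ functions [6, 7], trust regions [1], and inexact data in Hilbert space [11]. Hare, Sagastizábal and Solodov [10] analyse a different inexact method.

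The proof in [15] computes the subdifferential of the upper envelope of all cutting planes and shows that this envelope is jointly upper semicontinuous. It then identifies limits of aggregate subgradients as subgradients of the envelope. This is done four times, for two kinds of infinite inner loops and two kinds of subsequences of serious steps, and everything is revisited for inexact values. The envelope also underlies [7], and the trust-region proof in [1] has a similar division into cases.

We replace this analysis by one inequality, (12) below, obtained by testing the tangent program along a fixed direction. Near a point violating (2), one choice of step length in (12) bounds the proximity parameter from above. A second choice then bounds the predicted decrease from below. These bounds exclude both an infinite inner loop and an accumulation of serious steps. We need no regularity of the envelope, no limits of aggregate subgradients and no extraction of subsequences. The case of an unbounded proximity parameter, which is the longest part of [15], does not arise.

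Several ingredients are borrowed. The estimate of the down-shift and its use in comparing the two test quotients come from [15]. Lemma 4 is the classical aggregation argument [4, 12], condensed from the first part of the proof of [15, Lemma 4]. Directions of descent common to all nearby subgradients go back at least to Goldstein [9]. Bounding a model decrease along a test segment is familiar from the Cauchy point [3] and from convex proximal methods, see [17, Lemma 7.12] and [8]. Our contribution is to combine the last two ideas with the down-shift, so that one direction serves all models at all nearby serious iterates.

Section 2 collects the tools. Sections 3 and 4 recall the method. Section 5 proves four lemmas on the inner loop. Section 6 deduces convergence and the theorem for exact values, and Section 7 gives the theorem for inexact values.

## 2 Preparation

Let $B$ be the closed Euclidean unit ball and put $\partial_{[\varepsilon]}f(x)=\partial f(x)+\varepsilon B$. We use the following facts from [2, Section 2.1]. The sets $\partial f(x)$ are nonempty, convex and compact. The map $\partial f$ is upper semicontinuous and bounded on bounded sets. Every $g\in\partial f(y)$ satisfies

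$$g^\top h\le f^\circ(y,h):=\limsup_{y'\to y,\ t\downarrow0}\frac{f(y'+th)-f(y')}{t}.$$

We call $f$ *$\varepsilon'$-convex on a set $A$* if

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon' t(1-t)\|x-y\| \tag{3}$$

for all $x,y\in A$ and $t\in[0,1]$, compare [13]. If $A$ is open, this implies

$$f(y)+g^\top(x-y)-f(x)\le(\varepsilon+\varepsilon')\|x-y\|\qquad\text{for } x,y\in A,\ g\in\partial_{[\varepsilon]}f(y). \tag{4}$$

Indeed, put $h=x-y$. For $y'$ near $y$, inequality (3) at the points $y'+h$ and $y'$ bounds the difference quotient above by $f(y'+h)-f(y')+\varepsilon'\|h\|$. Hence $f^\circ(y,h)\le f(x)-f(y)+\varepsilon'\|h\|$, and the error in $g$ adds at most $\varepsilon\|h\|$.

## 3 Elements of the algorithm

At a point $y$ the oracle returns an element of $\partial_{[\varepsilon]}f(y)$ and a value $f_a(y)$ with $|f_a(y)-f(y)|\le\bar\varepsilon$. Exact values correspond to $\bar\varepsilon=0$. The outer loop produces serious iterates $x^j$. At $x=x^j$, an inner loop produces trial steps $y^k$, $k\ge1$. We omit the index $j$ from the objects of the inner loop and write $d_k=y^k-x$.

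### 3.1 Cutting planes

An affine function $m$ is *admissible at $x$* if, for some point $z$ at which the oracle has been called,

$$\nabla m\in\partial_{[\varepsilon]}f(z)\qquad\text{and}\qquad m(x)\le f_a(x)-c\|z-x\|^2. \tag{5}$$

Here $c>0$ is fixed. We call $z$ the *base point* of $m$.

The method uses three kinds of admissible planes. The *exactness plane* is $m_0=f_a(x)+g_0^\top(\cdot-x)$ with $g_0\in\partial_{[\varepsilon]}f(x)$. The *cutting plane* at $y^k$ is $m_k=t_k-s_k$, where $g_k\in\partial_{[\varepsilon]}f(y^k)$ and

$$t_k=f_a(y^k)+g_k^\top(\cdot-y^k),\qquad s_k=[t_k(x)-f_a(x)]_++c\|d_k\|^2 \tag{6}$$

are the tangent and its down-shift. Finally, a plane $m$ with base point $z$ from an earlier inner loop may be *recycled* as $m-[m(x)-f_a(x)]_+-c\|z-x\|^2$.

### 3.2 Working model and tangent program

The working model $\phi_k:\mathbb R^n\to\mathbb R$ is convex. Given a symmetric matrix $Q=Q_j$, we put

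$$\Phi_k=\phi_k+\tfrac12(\cdot-x)^\top Q(\cdot-x),\qquad M_k=m_k+\tfrac12(\cdot-x)^\top Q(\cdot-x).$$

The trial step $y^k$ solves the tangent program

$$\min_{y\in\mathbb R^n}\ \psi_k(y):=\Phi_k(y)+\tfrac{\tau_k}{2}\|y-x\|^2, \tag{7}$$

where $\tau_k>0$ and $Q+\tau_kI\succ0$. By optimality, $g_k^*=-(Q+\tau_kI)d_k$ lies in $\partial\phi_k(y^k)$. Hence the *aggregate plane* $m_k^*=\phi_k(y^k)+g_k^{*\top}(\cdot-y^k)$ satisfies $m_k^*\le\phi_k$.

We need only two properties of the models.

* **(W1)** $m_0\le\phi_k\le\sup\{m: m\text{ admissible at }x\}$.
* **(W2)** If $y^k$ is rejected, then $\phi_{k+1}\ge\max\{m_k,m_k^*\}$.

The models of [15] are maxima of exactness, cutting, recycled and aggregate planes. They satisfy (W2) by construction, and (W1) by induction because $m_k^*\le\phi_k$.

By (W1) we have $\psi_k(x)=f_a(x)$. Since $\psi_k(y^k)\le\psi_k(x)$, the *predicted decrease* satisfies

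$$\Delta_k:=f_a(x)-\Phi_k(y^k)\ge\tfrac{\tau_k}{2}\|d_k\|^2. \tag{8}$$

### 3.3 Tests and proximity control

For $y^k\ne x$ the two test quotients are

$$\rho_k=\frac{f_a(x)-f_a(y^k)}{\Delta_k},\qquad \tilde\rho_k=\frac{f_a(x)-M_k(y^k)}{\Delta_k}. \tag{9}$$

The $j$th inner loop starts from $\tau_1=\tau_j^\sharp$. We require constants $q,T,\zeta>0$ such that, for all $j$,

$$-qI\preceq Q_j\preceq qI,\qquad 0<\tau_j^\sharp\le T,\qquad Q_j+\tau_j^\sharp I\succeq\zeta I. \tag{10}$$

In [15, (1.12) and step 8], $\tau_{j+1}^\sharp$ is obtained by keeping or halving the last $\tau_k$, raising it to $\zeta-\lambda_{\min}(Q_{j+1})$ if necessary, and truncating at $T>q$. Starting from $\tau_1^\sharp>0$ with $Q_1+\tau_1^\sharp I\succ0$, this rule gives (10), possibly with a larger $T$ and a smaller $\zeta$.

## 4 Algorithm

**Algorithm 1** (Noll [15]). Fix $0<\gamma<\tilde\gamma<1$, a tolerance $\tilde\varepsilon\ge0$ and a point $x^1$. Put $j=1$.

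1. **Stopping test.** Stop if $0\in\partial_{[\tilde\varepsilon]}f(x^j)$.
2. **Start of the inner loop.** Choose $Q_j,\tau_j^\sharp$ subject to (10). Put $x=x^j$, $k=1$, $\tau_1=\tau_j^\sharp$, and choose $\phi_1$ subject to (W1).
3. **Trial step.** Compute $y^k$ from (7). Stop if $y^k=x$.
4. **Serious step.** If $\rho_k\ge\gamma$, put $x^{j+1}=y^k$, increase $j$ and go to 1.
5. **Null step.** Otherwise put $\tau_{k+1}=2\tau_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\tau_{k+1}=\tau_k$ if not. Choose $\phi_{k+1}$ subject to (W1) and (W2), increase $k$ and go to 3.

The stop in step 3 only avoids undefined quotients. By Remark 1 below, it never occurs when $\tilde\varepsilon\ge\varepsilon$.

A *limit point of the run* is either an accumulation point of an infinite sequence of serious iterates, or a serious iterate whose inner loop never ends.

## 5 Analysis of the inner loop

Put

$$\Omega=\{x:f_a(x)\le f_a(x^1)\},\qquad \Omega'=\{x:f(x)\le f(x^1)+2\bar\varepsilon\}.$$

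Then $\Omega\subset\Omega'$, with equality when $\bar\varepsilon=0$. By (8), every serious step strictly decreases $f_a$, so all $x^j$ lie in $\Omega$. Throughout this section we fix a run and assume that $\Omega'$ is bounded.

**Lemma 1.** *There is $L>0$ such that, in all inner loops, every admissible plane has $\|\nabla m\|\le L$ and*

$$\max\{\zeta,\tau_k-q\}\,\|d_k\|\le2L. \tag{11}$$

*Proof.* The serious iterates are bounded, so $\|g_0\|\le L_0$ with $L_0$ independent of $j$. From $m_0\le\phi_k$ and $\psi_k(y^k)\le f_a(x)$ we get

$$\tfrac12d_k^\top(Q+\tau_kI)d_k\le-g_0^\top d_k\le L_0\|d_k\|.$$

With (10) and $\tau_k\ge\tau_1$, this gives (11) for any $L\ge L_0$. In particular all base points lie in one bounded set, on which $\partial_{[\varepsilon]}f$ is bounded. □

The next lemma is the central step. Planes with a nearby base point slope downwards in a common direction, and the other planes have been shifted too far down to interfere.

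**Lemma 2.** *Let $\bar x\in\mathbb R^n$ and $0<\sigma<\operatorname{dist}(0,\partial f(\bar x))-\varepsilon$. There is $r>0$ such that, in every inner loop with $\|x-\bar x\|\le r$ and for every $k$,*

$$\Delta_k\ge\sigma\lambda+\tfrac{\tau_k}{2}\left(\|d_k\|^2-\lambda^2\right)\qquad\text{for all }\lambda\in[0,r]. \tag{12}$$

*Proof.* Let $p$ be the element of least norm in $\partial f(\bar x)$ and put $u=-p/\|p\|$. Then $g^\top u\le-\|p\|$ for all $g\in\partial f(\bar x)$. Fix $\sigma'$ with $\sigma<\sigma'<\|p\|-\varepsilon$. By upper semicontinuity there is $R>0$ such that

$$g^\top u\le-\sigma'\qquad\text{whenever } g\in\partial_{[\varepsilon]}f(z),\ \|z-\bar x\|\le2R.$$

Choose $0<r\le R$ with $(L+\sigma')r\le cR^2$ and $qr/2\le\sigma'-\sigma$.

Let $\|x-\bar x\|\le r$ and $\lambda\in[0,r]$, and let $m$ be admissible at $x$ with base point $z$. Then

$$m(x+\lambda u)-f_a(x)\le-c\|z-x\|^2+\lambda\nabla m^\top u\le-\sigma'\lambda.$$

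For $\|z-x\|\le R$ the last inequality follows from the choice of $R$. For $\|z-x\|>R$ it follows from $-cR^2+L\lambda\le-\sigma'\lambda$.

By (W1), $\phi_k$ obeys the same bound. Adding the quadratic term gives $\Phi_k(x+\lambda u)\le f_a(x)-\sigma\lambda$. Since $y^k$ solves (7),

$$f_a(x)-\Delta_k+\tfrac{\tau_k}{2}\|d_k\|^2=\psi_k(y^k)\le\psi_k(x+\lambda u)\le f_a(x)-\sigma\lambda+\tfrac{\tau_k}{2}\lambda^2,$$

which is (12). □

*Remark 1.* If $0\notin\partial_{[\varepsilon]}f(x)$, then (12) with $\bar x=x$ and small $\lambda>0$ gives $\Delta_k>0$. Hence $y^k=x$ can occur only when $0\in\partial_{[\varepsilon]}f(x)$.

Convexity assumptions on $f$, and the axiom on the values, will enter only through the following property. For exact values it is immediate from (4).

**Definition 1.** Let $\kappa\ge0$. The tangents have *overshoot at most $\kappa$ at $\bar x$* if there are $r_0>0$ and $k_0\ge1$ such that

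$$t_k(x)-f_a(x)\le\kappa\|d_k\| \tag{13}$$

for all serious iterates $x$ and all their null steps $y^k$ with

$$\|x-\bar x\|\le r_0,\qquad\|d_k\|\le r_0,\qquad k\ge k_0. \tag{14}$$

**Lemma 3.** *Suppose the tangents have overshoot at most $\kappa$ at $\bar x$, and $\operatorname{dist}(0,\partial f(\bar x))>\varepsilon+\kappa/(\tilde\gamma-\gamma)$. Then there are $r,\bar\tau,\eta>0$ such that $\tau_k\le\bar\tau$ and $\Delta_k\ge\eta$ throughout every inner loop with $\|x-\bar x\|\le r$.*

*Proof.* Choose $\sigma$ with $\kappa/(\tilde\gamma-\gamma)<\sigma<\operatorname{dist}(0,\partial f(\bar x))-\varepsilon$. Take $r$ from Lemma 2, and decrease it so that $r\le r_0$ and $\kappa+(c+q/2)r\le(\tilde\gamma-\gamma)\sigma$. Let $\|x-\bar x\|\le r$.

i) Consider a null step with $k\ge k_0$ and $\|d_k\|\le r$. Taking $\lambda=\|d_k\|$ in (12) gives $\Delta_k\ge\sigma\|d_k\|$. By (9), (6) and (13),

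$$(\tilde\rho_k-\rho_k)\Delta_k=s_k-\tfrac12d_k^\top Qd_k\le\big(\kappa+(c+\tfrac q2)r\big)\|d_k\|\le(\tilde\gamma-\gamma)\Delta_k.$$

As $\rho_k<\gamma$, we obtain $\tilde\rho_k<\tilde\gamma$, so $\tau_k$ is not doubled.

ii) Doubling therefore requires $k<k_0$ or $\|d_k\|>r$. In the first case $\tau_k\le2^{k_0-1}T$ by (10). In the second, $\tau_k\le q+2L/r$ by (11). Hence, for all $k$,

$$\tau_k\le\bar\tau:=\max\{2^{k_0}T,\ 2q+4L/r\}.$$

iii) Taking $\lambda=\min\{r,\sigma/\bar\tau\}$ in (12) now gives $\Delta_k\ge\sigma\lambda-\bar\tau\lambda^2/2\ge\sigma\lambda/2=:\eta$. □

**Lemma 4.** *If an inner loop never ends and its parameters $\tau_k$ are bounded, then $\Delta_k\to0$.*

*Proof.* Only finitely many doublings occur. So for all large $k$ we have $\tau_k=\tau$ and $\tilde\rho_k<\tilde\gamma$, and we consider only such $k$.

i) The quadratic function $m_k^*+\frac12(\cdot-x)^\top(Q+\tau I)(\cdot-x)$ has value $\psi_k(y^k)$ and gradient $0$ at $y^k$. By (W2) it lies below $\psi_{k+1}$. Evaluating it at $y^{k+1}$ gives

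$$\psi_k(y^k)+\tfrac\zeta2\|y^{k+1}-y^k\|^2\le\psi_{k+1}(y^{k+1})\le f_a(x).$$

Thus $\psi_k(y^k)$ converges, and $y^{k+1}-y^k\to0$.

ii) By Lemma 1, all $y^k$ lie in the ball $x+(2L/\zeta)B$, on which the $M_k$ have a common Lipschitz constant $L'$. Using $\Phi_{k+1}\ge M_k$ and then $\tilde\rho_k<\tilde\gamma$, we find

$$\Delta_{k+1}\le f_a(x)-M_k(y^{k+1})\le\tilde\gamma\Delta_k+L'\|y^{k+1}-y^k\|.$$

Since $\Delta_k\ge0$, $\tilde\gamma<1$ and the last term tends to $0$, it follows that $\Delta_k\to0$. □

## 6 Convergence of the outer loop

Both kinds of limit points can now be treated together, for exact and inexact values alike.

**Proposition 1.** *Let $\Omega'$ be bounded, and let $\bar x$ be a limit point of the run at which the tangents have overshoot at most $\kappa$. Then*

$$\operatorname{dist}(0,\partial f(\bar x))\le\varepsilon+\kappa/(\tilde\gamma-\gamma).$$

*Proof.* Suppose not, and take $r,\bar\tau,\eta$ from Lemma 3. An infinite inner loop at $\bar x$ would have $\tau_k\le\bar\tau$ and $\Delta_k\ge\eta$, contrary to Lemma 4. So infinitely many serious steps start within distance $r$ of $\bar x$. Each of them decreases $f_a$ by at least $\gamma\eta$, and no serious step increases $f_a$. This is impossible, because $f_a\ge f-\bar\varepsilon$ is bounded below on $\Omega'$. □

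**Theorem 1.** *Let function values be exact, let subgradients come from $\partial_{[\varepsilon]}f$, and let $\Omega=\{x:f(x)\le f(x^1)\}$ be bounded. Put $\tilde\varepsilon=\varepsilon+(\varepsilon+\varepsilon')/(\tilde\gamma-\gamma)$.*

1. *If $\bar x$ is a limit point of the run and $f$ is $\varepsilon'$-convex on a neighbourhood of $\bar x$, then $0\in\partial_{[\tilde\varepsilon]}f(\bar x)$.*
2. *If $f$ is $\varepsilon'$-convex on $\Omega$, then every accumulation point $\bar x$ of an infinite sequence of serious iterates satisfies $0\in\partial_{[\tilde\varepsilon]}f(\bar x)$.*

*Proof.* In the first case (4) gives (13) with $\kappa=\varepsilon+\varepsilon'$, $k_0=1$ and small $r_0$, so Proposition 1 applies. In the second case $f(\bar x)\le f(x^2)<f(x^1)$. Hence $\Omega$ is a neighbourhood of $\bar x$, and the first statement applies. □

*Remark 2.* Statement 2 is [15, Theorem 1]. The denominator is misprinted there as $\gamma-\tilde\gamma$, while the proof has $\tilde\gamma-\gamma$. Statement 1 also gives finiteness of the inner loop at every serious iterate which fails the stopping test and near which $f$ is $\varepsilon'$-convex.

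**Corollary 1.** *Let values be exact, $\Omega$ bounded and $f$ lower $C^1$. Then every limit point $\bar x$ of the run satisfies $0\in\partial_{[\alpha\varepsilon]}f(\bar x)$, where $\alpha=1+(\tilde\gamma-\gamma)^{-1}$.*

*Proof.* By [5], for every $\varepsilon'>0$ a lower $C^1$ function is $\varepsilon'$-convex on some neighbourhood of any given point. So by (4), Proposition 1 applies with $\kappa=\varepsilon+\varepsilon'$. Let $\varepsilon'\downarrow0$. □

## 7 Extension to inexact values

For inexact values, the axiom (1.42) of [15] asks that

$$f_a(y^k)-f_a(x)\le f(y^k)-f(x)+(\varepsilon''+\delta)\|d_k\| \tag{15}$$

hold with $\delta=\delta_k\to0$. It is written down for a single inner loop, but the proof of [15, Theorem 2] applies it to null steps from different inner loops, with $\delta\to0$ as $x^j\to\bar x$. We make this uniformity explicit.

* **(V)** For every $\delta>0$ there are $r_0>0$ and $k_0\ge1$ such that (15) holds for all serious iterates $x$ and null steps $y^k$ satisfying (14).

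Condition (V) holds if one sequence $\delta_k\to0$ serves all inner loops. It also holds if $\delta$ can be taken to $0$ along every sequence of pairs $(x,y^k)$ tending to $(\bar x,\bar x)$. Under either reading of the axiom, the following result contains [15, Theorem 2].

**Theorem 2.** *Let $|f_a-f|\le\bar\varepsilon$, let subgradients come from $\partial_{[\varepsilon]}f$, and let $\Omega'$ be bounded. Let $\bar x$ be a limit point of the run at which (V) holds. Suppose $f$ is $\varepsilon'$-convex on an open set $A$ which contains $\bar x$ or contains $\Omega$. Then $0\in\partial_{[\tilde\varepsilon]}f(\bar x)$, where*

$$\tilde\varepsilon=\varepsilon+(\varepsilon+\varepsilon'+\varepsilon'')/(\tilde\gamma-\gamma).$$

*Proof.* Fix $\delta>0$ and take $r_0,k_0$ from (V).

i) After decreasing $r_0$, all points $x,y^k$ in (14) lie in $A$. This is clear if $\bar x\in A$. Otherwise $\Omega\subset A$, so $\bar x\ne x^1$, and for small $r_0$ only iterates $x=x^j$ with $j\ge2$ occur in (14). These satisfy $f_a(x)\le f_a(x^2)<f_a(x^1)$. By (15) and continuity of $f$ at $\bar x$, we then have $f_a(y^k)\le f_a(x^1)$ for small $r_0$. Thus $x,y^k\in\Omega\subset A$.

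ii) For these points, (15) and (4) give

$$t_k(x)-f_a(x)=f_a(y^k)-f_a(x)+g_k^\top(x-y^k)\le(\varepsilon+\varepsilon'+\varepsilon''+\delta)\|d_k\|.$$

Apply Proposition 1 with $\kappa=\varepsilon+\varepsilon'+\varepsilon''+\delta$, and let $\delta\downarrow0$. □

*Remark 3.* It is not enough to impose the axiom at each point separately. Take $f(x)=|x+2|$ on $\mathbb R$ with exact subgradients, and put

$$f_a=f-1\ \text{ on }(0,\infty),\qquad f_a=f\ \text{ on }(-\infty,0].$$

Then $\varepsilon=\varepsilon'=0$ and all level sets are bounded. For each fixed $x$, inequality (15) holds with $\varepsilon''=\delta=0$ for all $y^k$ close enough to $x$.

Run the method with $x^1=1/4$, $Q_j=0$ and $\tau_j^\sharp=T=2$. As long as the serious iterates lie in $(0,1/4]$, all planes have slope $1$, so $\phi_k=m_0$ and $y^k=x-1/\tau_k>-1/2$.

If $y^k\le0$, then $f_a(y^k)>3/2>f_a(x)$ and the step is rejected. In that case $m_k=m_0-c|d_k|^2$, so $\tilde\rho_k>1$ and $\tau_k$ is doubled. The first $y^k>0$ is accepted with $\rho_k=1$. At that moment $\tau_k>4$, so the memory rule of [15] does return $\tau_{j+1}^\sharp=2$.

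The serious iterates therefore decrease to a point of $[0,1/4]$, where $f'=1$, although the right-hand side of (2) is $0$.
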